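# The sampling capacity of noisy recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based theories of the brain ask a noisy recurrent circuit to hold a probability distribution in its connectivity. Sufficiently large circuits are known to be universal samplers. We determine how large they must be. Consider stochastic firing-rate networks with $n$ tanh neurons, recurrent rank $k$, weights at most $G$, noise at least $1/G$, and burn-in time $T$. For $k$ above a constant and $\mathrm{poly}(n)\le G\le T\le\infty$, we prove that the optimal worst-case Wasserstein error over targets on $[0,1]^m$ is
$$\big(nk\,\log\min\{T,G^k\}\big)^{-1/m}$$
up to constant factors. With polynomial weights and noise, the stationary distribution of $n$ neurons therefore holds $\Theta(n^3\log n)$ bits, although there are only $n^2$ synapses. Networks that sample in polynomial time, and networks that implement Langevin dynamics, hold only $O(n^2\log n)$ bits. The lower bound on the error rests on a perturbation theorem for irreversible diffusions that involves no mixing time. The upper bound comes from a circuit that uses its own noise to measure its synapses.

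## 1 Introduction

The neural sampling hypothesis interprets variable neural activity as a stream of samples from a distribution used for inference [1]. Recurrent circuits optimized for this task reproduce several features of cortical dynamics [2], and irreversible dynamics can make them faster [3]. The hypothesis presupposes that a circuit of limited size can represent the distributions that an animal needs.

Chen, Jiang, Rao and Shea-Brown [4] asked for the minimum architecture with which a recurrent circuit can sample from complex distributions. They proved that a reservoir with rank-$m$ connectivity and a linear readout can approximate the score of any sufficiently regular density on $\mathbb R^m$. They also argued that circuits without a reservoir are limited. Their positive result gives no bound on the size of the reservoir. Their negative result assumes that the stationary probability current is orthogonal to the gradient of the density, which reduces sampling to score approximation. How many neurons are needed when arbitrary dynamics are allowed, and is anything lost by matching the score?

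Counting parameters does not answer this question. A noisy circuit can take exponentially long to mix, and over such times it can amplify a tiny change in one synapse. One has to find how many digits of each synapse can affect the stationary distribution.

Our contributions are the following.

1. We bound the sensitivity of a stationary distribution to the drift, without assumptions on the probability current or the mixing time (Section 3.1, Theorem 1).
2. We deduce a lower bound on the sampling error of all networks, and a stronger one for Langevin samplers (Section 3.2, Proposition 2).
3. We construct networks that attain the general bound simultaneously in size, rank, dynamic range and time (Sections 3.3 and 3.4, Theorem 3).
4. We obtain the number of neurons needed for accuracy $\varepsilon$. Up to logarithms it is $\varepsilon^{-m}$ at bounded rank, $\varepsilon^{-m/2}$ in polynomial time, and $\varepsilon^{-m/3}$ in general (Section 4).

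In biological terms, each synapse of a fast circuit contributes as many bits as the dynamic range allows. A slower circuit can resolve its synapses far below the noise level, down to a limit set by the dimension of its activity. It can do so only by departing from Langevin dynamics.

## 2 Background

### 2.1 Firing-rate dynamics and sampling error

We use the reservoir-sampler dynamics of [4] with unit time constant and $\phi=\tanh$:
$$dr=\big(-r+\phi(Wr+I)\big)\,dt+\sigma\,dB_t,\qquad x=W_{\rm out}\,r\in\mathbb R^m. \tag{1}$$
Let $\mathcal N(n,k,G)$ be the set of such networks with $n$ neurons in which $\operatorname{rank}W\le k$, the entries of $W,I,W_{\rm out}$ lie in $[-G,G]$, and the $n\times n$ matrix $\sigma$ has singular values in $[1/G,1]$. Each has a unique stationary distribution, with a smooth positive density [5].

Write $\mathcal W_1$ for the Wasserstein distance and $\mathrm{TV}$ for the total variation distance. The error of a network for a target $\mu$ after burn-in $T$ is
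$$\mathrm{err}_T=\sup_{r_0\in[-1,1]^n}\ \sup_{T\le t\le\infty}\mathcal W_1\big(\mathrm{Law}(x_t\mid r_0),\mu\big),$$
where $t=\infty$ denotes stationarity. In particular, $\mathrm{err}_\infty$ is the stationary error. We study
$$E_m(n,k,G,T)=\sup_{\mu}\ \inf_{\mathcal N(n,k,G)}\mathrm{err}_T,$$
where $\mu$ ranges over all probability measures on $[0,1]^m$.

### 2.2 Latent dynamics and the Fokker–Planck equation

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains the rows of $W$ and $W_{\rm out}$. We can take $d\le\min\{n,k+m\}$. Set $\Sigma=U^\top\sigma\sigma^\top U$, $M_1=\sqrt2\,\Sigma^{-1/2}U^\top$ and $y=M_1r$. Then
$$dy=(-y+f(y))\,dt+\sqrt2\,dB_t, \tag{2}$$
$$f(y)=M_1\phi(M_2y+I),\qquad x=M_3y, \tag{3}$$
with $M_2=WU\Sigma^{1/2}/\sqrt2$ and $M_3=W_{\rm out}U\Sigma^{1/2}/\sqrt2$. If $G\ge n\ge\max\{m,2\}$, then
$$\|M_1\|,\ \|M_2\|,\ \|M_3\|,\ |I|\le G^2. \tag{4}$$

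Write $F=-y+f$. The stationary Fokker–Planck equation says that the current $Fp-\nabla p$ is divergence-free. We say that the system is of *Langevin type* if $F=(\mathrm{Id}+J)\nabla\log p$ for a constant skew-symmetric matrix $J$. These are the dynamics that the basic and accelerated training procedures of [4] aim to produce.

## 3 Methods

### 3.1 How sensitive can a stationary distribution be?

Standard perturbation bounds multiply the change in the drift by a mixing time or a functional-inequality constant. For a drift of size $L$, these factors can be exponential in $L$ even in one dimension. The true sensitivity is polynomial in $L$.

**Theorem 1.** *Let $L\ge d+1$. Let $f,\tilde f:\mathbb R^d\to\mathbb R^d$ be smooth, with $|f|,\|Df\|,|\nabla\operatorname{div}f|\le L$ and the same bounds for $\tilde f$. Suppose that $|f(y)-\tilde f(y)|\le\delta(1+|y|)$ for all $y$. Then the corresponding stationary densities of (2) satisfy*
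$$\mathrm{TV}(p,\tilde p)\le L^{Cd}\,\delta+e^{-L},$$
*where $C$ is an absolute constant.*

The proof is in Appendix A. In place of the orthogonality assumption of [4], it uses the fact that a divergence-free current has no net flux through any level set of $\psi=\log(\tilde p/p)$. This forces $\psi$ to stay extremely close to a set of $L^{Cd}$ values. A crude global Poincaré inequality then suffices to close the gaps between these values.

### 3.2 Limits on capacity

**Proposition 2.** *Let $m\le d\le n\le G\le T\le\infty$ and $G\ge2$. Consider all systems (2)–(4) with $n$ nonlinear units and dimension at most $d$. There is $c=c(m)>0$ such that the following hold.*

*(a) For some target on $[0,1]^m$, every such system has $\mathcal W_1$ error at least $c\,(nd\log\min\{T,G^d\})^{-1/m}$, either at time $T$ from $y_0=0$ or in stationarity.*

*(b) For some target on $[0,1]^m$, every such system of Langevin type has stationary error at least $c\,(nd\log G)^{-1/m}$.*

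The proof is in Appendix B.

### 3.3 The limit is attained

**Theorem 3.** *For every $m$ there are $c,C,C_0>0$ such that, whenever $C_0\le k\le n$ and $n^{C_0}\le G\le T\le\infty$,*
$$c\,K^{-1/m}\le E_m(n,k,G,T)\le C\,K^{-1/m},\qquad K=nk\,\log\min\{T,G^k\}.$$

Specifying a distribution on $[0,1]^m$ to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-m})$ bits, so $K$ is the capacity of the class in bits, up to constants. The upper bound follows from the next proposition, proved in Appendix C.

**Proposition 4.** *There is $C=C(m)\ge1$ with the following property. Let $1\le q\le k_1\le n_1$ be integers with $n_1\ge2$, and let $Q\ge\max\{C,n_1^4\}$ be a power of two. For every target on $[0,1]^m$ there is a network (1) with at most $n_1+Ck_1$ neurons, rank at most $Ck_1$, weights and inputs at most $Q^C$, and diagonal noise in $[Q^{-C},1]$, such that*
$$\mathrm{err}_{Q^{Cq}}\le C\,(n_1k_1q\log Q)^{-1/m}.$$

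*Proof of Theorem 3.* The lower bound is Proposition 2(a) with $d=\min\{n,k+m\}\le2k$.

For the upper bound, take $C$ from Proposition 4 and let $Q$ be the largest power of two with $Q^C\le G$. Set
$$n_1=\lfloor n/2\rfloor,\qquad k_1=\lfloor k/(2C)\rfloor,\qquad q=\min\{k_1,\lfloor\log T/\log G\rfloor\}.$$
The hypotheses hold if $C_0$ is large. Also $Q^{Cq}\le T$ and $n_1k_1q\log Q\ge cK$. Add isolated neurons to reach $n$. ∎

### 3.4 A circuit that measures its own synapses

The network of Proposition 4 stores the target in a table of $n_1k_1$ weights. A selected weight biases a noisy bistable neuron, which serves as a coin. A clocked circuit of $O(q)$ neurons tosses this coin $Q^{O(q)}$ times and counts the heads, and so recovers $q\log_2Q$ bits from one weight. It reads through the table, draws a sample and holds it. A rare random reset restarts the process, which makes the output correct from every initial state and in stationarity.

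## 4 Consequences for circuit size

Let $G=n^{C}$ with a fixed $C\ge C_0$, and put $N_\varepsilon=\varepsilon^{-m}/\log(1/\varepsilon)$. The number of neurons needed to sample every target to accuracy $\varepsilon$ is as follows.

| Networks | Capacity in bits | Neurons |
|---|---|---|
| Fixed rank $k\ge C_0$, any $T\ge G$ | $\Theta(n\log n)$ | $\Theta(N_\varepsilon)$ |
| Any rank, polynomial $T\ge G$ | $\Theta(n^2\log n)$ | $\Theta(N_\varepsilon^{1/2})$ |
| Langevin type, any rank and time | $O(n^2\log n)$ | $\Omega(N_\varepsilon^{1/2})$ |
| Any rank, $T=\infty$ | $\Theta(n^3\log n)$ | $\Theta(N_\varepsilon^{1/3})$ |

By Proposition 2(a) with $d=m$, the rank-$m$ architecture of [4] needs $\Omega(N_\varepsilon)$ tanh neurons when its parameters are polynomially bounded. The last two rows show that matching the score gives up a factor of order at least $n$ in stationary capacity.

The last row also shows that the exponent in Theorem 1 has the right order. If $L^{Cd}$ could be replaced by $L^{o(d)}$, the count in Appendix B would give capacity $o(n^3\log n)$.

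## 5 Discussion

Rank enters the capacity twice. It sets the number $nk$ of free parameters. It also sets the working memory, about $k\log G$ bits, with which the circuit can measure each parameter. Additional time increases capacity only logarithmically, and it stops helping at $T=G^{\Theta(k)}$.

The results have several limitations. They concern tanh networks with a common time constant, in the range $n^{C_0}\le G\le T$. The constants are large and depend on $m$. The bounds are for worst-case targets, and structured targets may be much cheaper. The construction proves existence and comes with no learning rule. Finally, the cubic regime needs exponential time and finely tuned weights, so the quadratic regime is the more relevant benchmark for perception.

## 6 Conclusion

We determined, up to constants, how sampling accuracy in a noisy recurrent circuit depends on its size, rank, dynamic range and burn-in time. The answer holds for arbitrary irreversible dynamics, and it quantifies what is lost through low-rank connectivity and through score matching.

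## Appendix A. Proof of Theorem 1

Here $C$ denotes absolute constants. Since $L\ge2$, constant factors can be absorbed into $L^C$. We may assume $\delta>0$.

**Step 1: tails and scores.** By variation of constants, a stationary solution of (2) lies within distance $L$ of a standard Gaussian vector. Hence $p$ and $\tilde p$ have Gaussian tails. We claim that
$$|\nabla\log p(y)|+|\nabla\log\tilde p(y)|\le C(L^2+|y|). \tag{5}$$

We use the maximum-principle method of [6]. Fix $y_0$ and put $M=3L^2+|y_0|$. On the unit ball around $y_0$, each of $|F|$, $\|DF\|$, $|\operatorname{div}F|$ and $|\nabla\operatorname{div}F|$ is at most $M$. With $u=\log p$ and $w=|\nabla u|^2$, the Fokker–Planck equation reads
$$\Delta u=-w+F\cdot\nabla u+\operatorname{div}F.$$
Wherever $\sqrt w\ge4M$, we have $|\Delta u|\ge w/2$, and so
$$\tfrac12\Delta w=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u\ \ge\ \frac{w^2}{4d}-2\sqrt w\,|\nabla w|-2Mw.$$

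Let $\zeta=(1-|y-y_0|^2)^2$, so that $|\nabla\zeta|\le4\sqrt\zeta$ and $\Delta\zeta\ge-4d$ on the ball. At a positive maximum of $\zeta w$ we have $\zeta\nabla w=-w\nabla\zeta$ and $\zeta\Delta w\le(32+4d)w$. Put $Y=\sqrt{\zeta w}$ at that point. Either $Y\le4M$, or the last display multiplied by $\zeta/w$ gives
$$Y^2/(4d)\le8Y+2M+2d+16.$$
In both cases $|\nabla u(y_0)|\le Y\le CM$. The same argument applies to $\tilde p$, which proves (5).

**Step 2: an inequality on level sets.** Let $\psi=\log(\tilde p/p)$. The currents $j=Fp-\nabla p$ and $\tilde j=\tilde F\tilde p-\nabla\tilde p$ are divergence-free, and
$$e^{-\psi}\tilde j-j=p\,(\tilde f-f-\nabla\psi).$$
Let $\chi\ge0$ be continuous with compact support. Both $\chi(\psi)\nabla\psi$ and $\chi(\psi)e^{-\psi}\nabla\psi$ are gradients of bounded functions. They therefore integrate to zero against $j$ and $\tilde j$, with Step 1 justifying the integration by parts. Hence
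$$\int\chi(\psi)|\nabla\psi|^2p=\int\chi(\psi)\,\nabla\psi\cdot(\tilde f-f)\,p.$$
By Cauchy–Schwarz, the left side is at most $\delta^2\int\chi(\psi)(1+|y|)^2p$. Apply Cauchy–Schwarz again and let $\chi$ increase to the indicator of an open set $S\subset\mathbb R$. This gives
$$\int_{\{\psi\in S\}}|\nabla\psi|\,p\ \le\ \delta\int_{\{\psi\in S\}}(1+|y|)^2p. \tag{6}$$

**Step 3: two Poincaré inequalities.** A Lipschitz function $u$ with Lebesgue mean $\bar u$ on a cube $\Omega$ satisfies $\int_\Omega|u-\bar u|\le\operatorname{diam}(\Omega)\int_\Omega|\nabla u|$ [7].

Let $\Omega_0=[-4L,4L]^d$. Both densities give $\Omega_0$ mass at least $1-e^{-L}$. By (5), their logarithms oscillate by at most $L^C$ there. So for an integer $1\le\Lambda\le L^C$,
$$\int_{\Omega_0}|u-\bar u|\,(p+\tilde p)\le e^{\Lambda}\int_{\Omega_0}|\nabla u|\,p. \tag{7}$$

Choose a centered cube $\Omega_1$ of side $L^C$ with $\int_{\Omega_1^c}(1+|y|)^2p\le e^{-\Lambda}$. Then (6) gives, with $\delta'=L^C\delta$,
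$$\int_{\{\psi\in S\}}|\nabla\psi|\,p\le\delta'\big(p(\Omega_1\cap\{\psi\in S\})+e^{-\Lambda}\big). \tag{8}$$

By (5), we can split $\Omega_1$ into $N\le L^{Cd}$ cubic cells of diameter at most $1/2$, on each of which $\max p\le2\min p$. A median minimizes the mean absolute deviation. So on each cell $\Omega$, every $p$-median $u_\Omega$ of $u$ satisfies
$$\int_\Omega|u-u_\Omega|\,p\le\int_\Omega|\nabla u|\,p. \tag{9}$$

**Step 4: $\psi$ concentrates near $N$ values.** Choose a $p$-median $\psi_\Omega$ of $\psi$ in each cell. Let $D(t)$ be the distance from $t\in\mathbb R$ to the set of these medians. For $a\ge0$ define
$$S_a=\{D>a\},\qquad\Psi_a(t)=\int_0^t\mathbf 1_{S_a},\qquad P(a)=p(\Omega_1\cap\{\psi\in S_a\}).$$
The function $\Psi_a$ is nondecreasing, so $\Psi_a(\psi_\Omega)$ is a median of $\Psi_a(\psi)$ on $\Omega$. When $D(t)>a$, the open interval of radius $D(t)-a$ around $t$ lies in $S_a$. Therefore
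$$|\Psi_a(t)-\Psi_a(\psi_\Omega)|\ge(D(t)-a)_+.$$

Apply (9) to $\Psi_a(\psi)$, whose gradient is $\mathbf 1_{S_a}(\psi)\nabla\psi$ almost everywhere. Sum over the cells and use (8):
$$4\delta'P(a+4\delta')\le\int_{\Omega_1}(D(\psi)-a)_+\,p\le\delta'\big(P(a)+e^{-\Lambda}\big).$$
Iterating $\Lambda$ times from $a=0$ gives $P(a_*)\le2e^{-\Lambda}$ for $a_*=4\Lambda\delta'$.

**Step 5: conclusion.** Apply (7) and (8) to $u=\Psi_{a_*}(\psi)$. The exponential factors cancel, leaving $\int_{\Omega_0}|u-\bar u|(p+\tilde p)\le3\delta'$. The complement of $S_{a_*}$ has length at most $2Na_*$, so $|u-\psi|\le2Na_*$. Thus
$$\int_{\Omega_0}|\psi-\bar u|\,(p+\tilde p)\le3\delta'+4Na_*\le L^{Cd}\delta.$$

Finally, for every constant $c$,
$$\mathrm{TV}(p,\tilde p)\le\int_{\Omega_0}|\psi-c|\,(p+\tilde p)+e^{-L}. \tag{10}$$
For $c\ge0$ this follows from $\mathrm{TV}=\int(1-e^{\psi})_+\,p$, and for $c<0$ from $\mathrm{TV}=\int(1-e^{-\psi})_+\,\tilde p$. Take $c=\bar u$. ∎

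## Appendix B. Proof of Proposition 2

**Step 1: covering the systems.** Put $\Gamma=\min\{T,G^d\}\ge G$. If $T\le G^d$, observe each system at time $T$ from $y_0=0$. Otherwise observe it in stationarity.

By (4), $|f|\le G^3$. Hence $\mathbb E|y_t|^2\le4G^6$ at all times in either case. The bounds required in Theorem 1 hold with $L=G^7$.

For each dimension, the tuple $(M_1,M_2,M_3,I)$ has at most $4nd$ entries, all in $[-G^2,G^2]$. Partition the tuples into boxes of side $\Gamma^{-C_1}$, where $C_1$ is a large constant. The total number of boxes is at most $e^{K'}$, with $K'=O(C_1nd\log\Gamma)$.

Two systems in the same box satisfy $|f-\tilde f|\le\delta(1+|y|)$ and $\|M_3-\tilde M_3\|\le\delta$, where $\delta=G^{C}\Gamma^{-C_1}$. At time $T$, Girsanov's theorem and Pinsker's inequality bound the TV distance between their latent laws by $G^C\delta\sqrt T$. In stationarity, Theorem 1 bounds it by $G^{Cd}\delta+e^{-G^7}$. For large $C_1$, the relevant bound is at most $1/32$.

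Let $\ell$ be the least even integer with $\ell^m>16K'$. Since $\ell=O(C_1G^4)$, a large $C_1$ also gives $\delta\,\mathbb E|y|\le1/(32\ell)$. So two systems in the same box satisfy, for every 1-Lipschitz $h:\mathbb R^m\to[0,1/\ell]$,
$$|\mathbb Eh(x)-\mathbb Eh(\tilde x)|\le1/(16\ell). \tag{11}$$

**Step 2: packing the targets.** Group the points of $\{0,1/\ell,\dots,1-1/\ell\}^m$ into pairs. By the Gilbert–Varshamov bound, there are at least $e^{\ell^m/16}>e^{K'}$ sets $S$, each containing one point of every pair, such that any two differ on at least a quarter of the pairs.

Let $\mu_S$ be uniform on $S$, and let $h_S=(1/\ell-\operatorname{dist}(\cdot,S))_+$. For $S'\ne S$ we have $\mu_S(h_S)-\mu_{S'}(h_S)\ge1/(4\ell)$. If every $\mu_S$ were approximated within $1/(16\ell)$, two of the approximating systems would share a box, contradicting (11). This proves (a).

**Step 3: Langevin type.** Here $\nabla\log p=(\mathrm{Id}+J)^{-1}F$, and $\|(\mathrm{Id}+J)^{-1}\|\le1$. Append the entries of this inverse to the tuple, and use boxes of side $G^{-C_1}$. Within a box, $|\nabla\psi|\le G^{C-C_1}(1+|y|)$. For large $C_1$, (10) with $c=\psi(0)$ gives $\mathrm{TV}\le1/32$. The rest of the argument applies in stationarity with $\Gamma=G$, and proves (b). ∎

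## Appendix C. Proof of Proposition 4

Implied constants depend only on $m$, and $Q$ is taken sufficiently large. Since $q\le Q^{1/4}$, every quantity of size $Q^{O(q)}$ is below $e^{\sqrt Q}$. Set
$$b=400\,q\log Q,\qquad H=e^{10b}=Q^{4000q}.$$
We first prove two lemmas, one on a program and one on a single neuron. We then build the network in six steps.

### C.1 A program that reads the target from coins

A *counter program* has numbered lines and counters with values in $\{0,\dots,Q\}$. It starts on line 0 with all counters zero. A line may set a counter to a constant, add $\pm1$ to a counter, test a counter for zero, or toss a coin. It then jumps to a line determined by the outcome. A halting line does nothing and jumps to itself.

Two counters form the *address*. A toss at address $\alpha\in\{1,\dots,n_1\}\times\{1,\dots,k_1\}$ is heads with probability $p_\alpha$, independently of the past.

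**Lemma 5.** *For every law $\mu'$ on $[0,1]^m$ there are an integer $\ell\le Q$ with $\ell^m\asymp n_1k_1q\log Q$, biases $p_\alpha\in[1/3,2/3]$, and a program with $O(q)$ lines and counters, with the following properties.*

*(a) Whatever the outcomes, the program halts within $Q^{O(q)}$ steps and tosses at most $Q^{6q}$ times. In the $H$ steps before each toss, it neither tosses nor changes the address.*

*(b) On halting, $m$ counters hold $X\in\{0,\dots,\ell-1\}^m$, and $\mathcal W_1(\mathrm{Law}(X/\ell),\mu')=O(1/\ell)$.*

*Proof.* Let $\ell$ be the largest power of two such that $N=\ell^m$ satisfies $2N\le(n_1k_1-1)q\log_2Q$. Then $2N\le Q/4$.

Number the points of $\{0,\dots,\ell-1\}^m$ along a serpentine path. To find point $i$, write $i=\ell i'+a$ with $0\le a<\ell$. The first coordinate is $a$ if $i'$ is even and $\ell-1-a$ otherwise. Continue with $i'$ for the other coordinates. Consecutive points are neighbors.

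Move the mass of $\mu'$ to this grid, scaled by $1/\ell$, at cost at most $\sqrt m/\ell$. Round the cumulative masses along the path to multiples of $1/N$. This moves at most $1/N$ across each of $N-1$ edges, at total cost at most $1/\ell$. Point $i$ now has mass $N_i/N$ with $N_i$ an integer.

Write $N_0$ ones, a zero, $N_1$ ones, a zero, and so on. The string has $2N$ bits. If $j$ is uniform on $\{1,\dots,N\}$, the number of zeros before the $j$-th one equals $i$ with probability $N_i/N$.

Give one address the bias $1/2$. Cut the string into integers $a_\alpha\in[0,Q^q)$, one for each other address, and set
$$p_\alpha=\tfrac12+\big(a_\alpha+\tfrac12\big)Q^{-q-1}.$$
To read $a_\alpha$, toss $Q^{2q+3}$ times and count the heads in base $Q$. By Hoeffding's inequality, the frequency is strictly within $Q^{-q-1}/2$ of $p_\alpha$, except with probability $2e^{-Q/2}$. In that case, digits $2,\dots,q+1$ of the count, from the most significant of its $2q+3$ digits, spell $a_\alpha$.

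The program draws $j$ with the fair coin. It scans the string, reading the relevant $a_\alpha$ afresh for each bit, and outputs the grid point found. If a misread leaves no valid point, it outputs zero. Before each toss it counts to $H$.

Copying, comparing and dividing single counters take $O(1)$ lines and $Q^{O(1)}$ steps. Clearing or incrementing an $O(q)$-digit number, or selecting one of its digits, takes $O(q)$ lines. The program uses $O(1)$ such routines. It tosses at most $2NQ^{2q+3}+\log_2N\le Q^{6q}$ times, and misreads with probability at most $Qe^{-Q/2}$. ∎

### C.2 A bistable neuron

**Lemma 6.** *Let $\beta\ge8$ and $dz=(-z+\tanh(\beta z+\theta_t))\,dt+\beta^{-1/2}dB_t$.*

*(a) Suppose that $\theta$ is adapted and $|\theta|\le1/4$. From any start, for $t\ge4$ and $s\ge0$,*
$$\mathbb P\big(|z|\le1/8\text{ somewhere in }[t,t+s]\big)\le(65+\beta s)\,e^{-\beta/32}.$$
*This also holds if the tanh term is replaced by an average of two such terms.*

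*(b) If $\theta$ is deterministic, the laws at time $t$ from starts $z_0,z_0'$ are within $(|z_0-z_0'|+e^{9\beta})/t$ in total variation.*

*(c) For constant $\theta$, the stationary mass of $(0,\infty)$ tends to $(1+\tanh2\theta)/2$ as $\beta\to\infty$, uniformly in $|\theta|\le1/4$.*

*Proof.* (a) Let $V=\operatorname{sech}(\beta z/4)$ and $\kappa=\tanh(\beta z/4)$. The Itô drift of $V$ is
$$\frac{\beta V}4\Big[\frac{2\kappa^2-1}8+\kappa z-\kappa\tanh(\beta z+\theta)\Big].$$
We bound the bracket in three regions.

- For $|z|\le1/\beta$, it is at most $-\frac7{64}+\frac1{4\beta}+\frac1{256}\le-\frac1{16}$.
- For $1/\beta\le|z|\le1/4$, it is at most $-\frac18+|\kappa|(\frac12-\tanh\frac34)\le-\frac18$.
- For $|z|\ge1/4$, it is at most $|z|+\frac18$, and $V\le2e^{-\beta|z|/4}$.

So the drift is at most $-\beta V/64+\beta e^{-\beta/16}$. This bound is preserved by averaging the tanh terms. It gives $\mathbb EV(z_t)\le65e^{-\beta/16}$ for $t\ge4$. Since $V\ge e^{-\beta/32}$ on $|z|\le1/8$, optional stopping proves (a).

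(b) Drive two copies by $B$ and $-B$ until they meet, and by the same noise afterwards. Before they meet, their distance $D$ has drift at most $2-D$ and noise coefficient $2\beta^{-1/2}$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(D)=1+e^{3\beta(3-D)}$. The drift of $\Phi(D)$ is at most
$$2-D-4e^{3\beta(3-D)}\le-1.$$
The expected meeting time is therefore at most $\Phi(D_0)\le D_0+e^{9\beta}$. Apply Markov's inequality.

(c) The stationary density is proportional to $e^{-\beta z^2}\cosh^2(\beta z+\theta)$. This is a mixture of Gaussians of variance $1/(2\beta)$ centered at $1,-1,0$, with weights proportional to $e^{2\theta},e^{-2\theta},2e^{-\beta}$. ∎

### C.3 The network

Let $\mu'$ be the image of the target $\mu$ under $x\mapsto\operatorname{artanh}(x/2)$, applied coordinatewise. Take the program of Lemma 5 for $\mu'$.

Put $\lambda=Q^{-A}$ and $g=\lambda^{-2}$, where the constant $A\ge10$ is fixed in Step 3. The three coin neurons introduced in Steps 4 and 5 have noise levels $\sigma_i\in[1/Q,1]$. Every other neuron has $\sigma_i=\lambda^{10}$.

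Start the network with all rates in $[-2,2]$. Write $r_i=v_i+\xi_i$, where $d\xi_i=-\xi_i\,dt+\sigma_i\,dB_i$ and $\xi_i(0)=0$. The *smooth part* $v_i$ satisfies $\dot v_i=-v_i+\tanh(\text{input})$, so $|v_i|\le2$.

We will examine the output at a time $T_0=Q^{O(q)}$, fixed in Step 4. Call the noise *quiet* if $|\xi_i|\le Q\sigma_i$ for all $i$ throughout $[0,2T_0]$. By a Gaussian maximal inequality on each unit interval, this fails with probability at most $e^{-Q}$. All pathwise estimates below assume that the noise has been quiet up to the time concerned.

**Step 1: units.** We use three kinds of unit. Each has a *value* that is linear in its rates. Its argument $h$ is an affine function of the values of units or of individual rates, with coefficients of total size $O(Q^2)$.

A *comparator* is one neuron with input $gh$, and its value is its rate. Once $|h|\ge1/20$ has held for time $\sqrt Q$, the value is $\operatorname{sgn}h+O(\lambda^9)$, and it remains so while this condition holds.

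A *switch* has an argument $h$ and a control $s$, which is an affine function of $O(1)$ comparators with bounded coefficients. It consists of two neurons with inputs $\lambda h\pm c$, where $c=g(1-s)$. Its value is $y=(r_++r_-)/(2\lambda)$. The smooth part $\bar y=y+O(\lambda^8)$ satisfies
$$\dot{\bar y}=-\bar y+\Theta(h,c),\qquad\Theta(h,c)=\frac{\tanh(\lambda h+c)+\tanh(\lambda h-c)}{2\lambda}=h\operatorname{sech}^2c+O(\lambda h^2).$$
The control is *open* if $s=1+O(\lambda^9)$ and *closed* if $s=-1+O(\lambda^9)$. All values are $O(1/\lambda)$, so $|\lambda h|=O(Q^2)\ll g$. Hence a closed switch has $\Theta=O(\lambda^9)$, whatever its argument.

A *register* with target $h$ and control $s$ has value $u=y_0+y_1$. Here $y_0$ is a switch with argument $u$ and control 1, and $y_1$ is a switch with argument $h-u$ and control $s$. While $u,h=O(Q)$,
$$\dot{\bar u}=(h-\bar u)\operatorname{sech}^2c+O(\lambda Q^2). \tag{12}$$
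Over a time $O(Q)$, a register has the following properties.

- **(R1)** If it is closed and starts at $O(Q)$, its value changes by $O(\lambda Q^3)$, whatever $h$ is.
- **(R2)** Suppose that $|h-h_0|\le\eta\le1$ for a constant $h_0=O(Q)$, and that it starts at $u_0=O(Q)$. Then $|u-h_0|\le\max\{\eta,|u_0-h_0|\}+O(\lambda Q^3)$, whatever the control does.
- **(R3)** If $h$ is as in (R2) and the register has been open for time $\sqrt Q$, then $|u-h_0|\le\eta+O(\lambda Q^3)$, from any starting value.

Property (R1) follows from the bound for a closed switch, and (R2) from (12). For (R3), note that $|\tanh(\lambda u)+\tanh(\lambda(h-u))|\le\lambda|h|$. An open register therefore has $|\dot{\bar u}+\bar u|\le|h|+1$. It reaches size $O(Q)$ in time $O(\log Q)$, after which (12) applies.

**Step 2: the clock.** Let $\omega=1/Q$, and let $R$ be rotation by $\pi/2$. Two neurons have weight matrix $(1+\omega^2)\mathrm{Id}+\omega R$ and no other input. Expanding tanh shows that their drift $V$ satisfies, on $[-2,2]^2$,
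$$\omega^2|v|^2-\tfrac12|v|^4\le v\cdot V(v)\le\omega^2|v|^2-c_1|v|^4$$
for an absolute $c_1>0$. Its angular velocity is $\omega+O(|v|^2)$.

In the disc $|r|\le\omega$ the radial drift is nonnegative. Itô's formula for $|r|^2$ bounds the expected exit time by $\omega^2\lambda^{-20}$. So the exit occurs before time $\lambda^{-20}$, except with probability $Q^{-2}$.

Since $\dot v=V(v)+O(\lambda^9)$, we have $|v|\ge\omega/2$ after the exit. After a further time $O(Q^2)$ we also have $|v|=O(\omega)$. The angle $\vartheta$ of $v$ then advances at speed $\omega(1+O(\omega))$.

Add comparators $s_A$ and $s_B$ with arguments $r_1/\omega-1/4$ and $-r_1/\omega-1/4$. Then $s_A$ is open when $\cos\vartheta\ge7/8$ and closed when $\cos\vartheta\le c_2$, for a small absolute $c_2>0$. The same holds for $s_B$ with $-\cos\vartheta$.

From time $2\lambda^{-20}$ on, time is therefore divided into *cycles* of length between $6Q$ and $7Q$. With $c_3=c_2/2$, each cycle has three stages, all of length $\asymp Q$.

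| Stage | Angle | $s_A$ | $s_B$ |
|---|---|---|---|
| settle | $[-\pi/2-c_3,\,-\pi/2]$ | closed | closed |
| load | $[-\pi/2,\,\pi/2]$ | open for a time $\asymp Q$ | closed |
| copy | $[\pi/2,\,3\pi/2-c_3]$ | closed | open for a time $\asymp Q$ |

Moreover, $s_B$ is closed during the four time units before each cycle begins.

**Step 3: running the program.** Each variable is held by two registers. The first has control $s_A$, and its target is computed by a feedforward circuit of comparators and switches. The second has control $s_B$, and its target is the first. The circuit reads the second registers. It also reads a *reset coin* and a *data coin*, each through a comparator. A coin $z$ is *clean* in a cycle if $|z|>1/8$ throughout the settle and load stages. It shows heads if it is positive at the start of the cycle.

The variables are a run length $\rho$, a ramp $\nu$, and program variables $u_j$, namely the counters and the line number. For an integer $L_0\le\sqrt Q$ fixed in Step 4, the circuit computes the following update.

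1. Set $\rho\leftarrow\rho+1$ if the reset coin shows heads and $\rho<L_0-\frac12$. Otherwise set $\rho\leftarrow0$.
2. If the old $\rho$ exceeds $L_0-\frac12$, set $\nu$ and all $u_j$ to zero. This is a *reset*.
3. Otherwise, if $\nu<Q+\frac12$, replace by $\nu$ every $u_j$ with $|u_j-\nu|<\frac12$, keep the others, and set $\nu\leftarrow\nu+1$.
4. Otherwise set $\nu\leftarrow0$ and execute one line of the program, using the data coin for a toss.

Line indicators, zero tests and conjunctions are obtained from comparators with half-integer thresholds. Case distinctions are sums of switches. So the circuit has $O(q)$ units and depth bounded by an absolute constant. We make the test of the reset coin the outermost switch for $\rho$, and the test for a reset the outermost switch for the other variables. The data coin passes through a switch that is open only when a toss is executed.

Evaluate this circuit ideally at the start of a cycle, so that comparators return signs and switches return $h$ or $0$. Allow some inputs to be *unknown*, including any coin that is not clean. An affine function is known if its terms are known. A comparator is known if its argument is known and at least $1/8$ in absolute value. A switch is known if its control is known and either that control is $-1$ or its argument is known. All known values below are $O(Q)$.

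By (R1), known registers barely move during the settle and load stages. Each layer of known units settles in time $O(\sqrt Q)$, multiplies the preceding error by $O(Q^2)$, and adds $O(\lambda Q^2)$. So during the load stage every known target has error $\lambda Q^{O(1)}$, with an exponent depending only on the depth. Apply (R3) and (R2) to the first registers, and then to the second registers in the copy stage, while the first hold by (R1). For a sufficiently large constant $A$ we obtain:

> If a variable's target is known, its second register ends the cycle within $Q^{-3}$ of that target. If its old value is also known, the register's distance from the target never exceeds the initial distance by more than $Q^{-3}$.

Consequently, a clean tail of the reset coin sets $\rho$ to zero from any state. A subsequent reset sets all other variables to zero from any state.

From then on, errors remain small for as long as the coins used are clean. Both $\rho$ and $\nu$ return to zero at least every $Q+2$ cycles. Each $u_j$ is overwritten by $\nu$ once in each sweep of the ramp. Between these events, the error of a variable grows by at most $Q^{-3}$ per cycle. By induction all errors are $O(Q^{-2})$, and all comparisons are correct. The network executes the program exactly, at one step per $Q+2$ cycles. The second register of an unchanged counter stays within $O(Q^{-2})$ of its integer value at all times.

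**Step 4: the reset coin.** Let $T_1=Q^{O(q)}$ exceed by at least three the number of cycles needed to run the program. Set
$$L_0=\lceil3\log(QT_1)\rceil,\qquad T_0=3\lambda^{-20}+Q^33^{L_0},\qquad b_0=32\log(Q^4T_0).$$
The reset coin is the average $z_0$ of two neurons with noise levels $\sqrt{2/b_0}$ and inputs $b_0z_0\pm c$, where $c=g(1+s_B)$. It obeys
$$dz_0=\big(-z_0+\tfrac12\tanh(b_0z_0+c)+\tfrac12\tanh(b_0z_0-c)\big)dt+b_0^{-1/2}dB_t.$$

Condition on paths of the clock and of $s_A,s_B$ that behave as in Step 2. When $s_B$ is closed, $|c|\le1/4$. By Lemma 6(a) and a union bound, the coin is clean in every cycle that starts by time $T_0$, except with probability $1/Q$.

When $s_B$ is open, the drift is $-z_0+O(e^{-g})$ on $|z_0|\le3Q$. By Girsanov's theorem, from any $|z_0|\le2Q$, the law at the end of this interval is within $o(1)$ of a centered Gaussian in total variation. The drift is always odd in $z_0$, so symmetric laws stay symmetric. Hence, until quietness fails, each cycle shows heads with conditional probability in $[1/3,2/3]$.

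A tail followed by $L_0$ heads causes a reset. There are at least $Q^23^{L_0}/8$ cycles before $T_0$. Splitting them into blocks of length $L_0+1$ shows that this pattern occurs, except with probability $O(e^{-Q})$. After the first tail, every reset requires $L_0$ consecutive heads. The probability that such a run triggers a reset in the last $T_1$ cycles is at most $T_1(2/3)^{L_0}+e^{-Q}=O(1/Q)$.

So with probability $1-O(1/Q)$ there is a last reset before $T_0$, and it leaves enough time for the program to finish.

**Step 5: the table and the data coin.** Add row comparators $s_j$ with arguments $\text{row}-j+\frac12$, for $1\le j\le n_1$. Add column comparators $s'_i$ with arguments $\text{column}-i+\frac12$, for $1\le i\le k_1$. Here row and column are the second registers of the address. Put $s_{n_1+1}=s'_{k_1+1}=-1$.

For $w\in[-\frac15,\frac15]^{n_1\times k_1}$, add $k_1$ switches. Switch $i$ has control $s'_i-s'_{i+1}-1$ and argument $\sum_jw_{ji}(s_j-s_{j+1})/2$. Let $\theta$ be the sum of their values. Once address $\alpha$ has been held for time $Q$, we have $|\theta-w_\alpha|\le1/Q$. The data coin is one neuron:
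$$dz=(-z+\tanh(bz+\theta))\,dt+b^{-1/2}dB_t. \tag{13}$$

The noise in $\theta$ can be far larger than the precision that Lemma 5 requires. We therefore calibrate $w$ with this noise included, using the following *reference experiment* for each address $\alpha$.

Freeze the smooth parts of the row and column comparators at the exact values $\pm1$ for $\alpha$. At time 0, start the noises of all table neurons, and the smooth parts of the switches, from zero. Let $\theta^\circ$ be the resulting output, clipped to $[w_\alpha-1/Q,\,w_\alpha+1/Q]$. Start (13) from zero at time $3Q$ with input $\theta^\circ$. Let $P_\alpha(w)$ be the probability that it is positive at time $3Q+H$.

By Girsanov's theorem and dominated convergence, $P_\alpha$ is continuous in $w$. Solutions of (13) are pathwise monotone in the input. Compare with the constant inputs $w_\alpha\pm1/Q$, and use Lemma 6(b,c) and $\tanh(2/5)>1/3$. This gives
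$$P_\alpha(w)<\tfrac13\ \text{ if }w_\alpha=-\tfrac15,\qquad P_\alpha(w)>\tfrac23\ \text{ if }w_\alpha=\tfrac15.$$
The Poincaré–Miranda theorem states that a continuous vector field on a cube has a zero if each component has opposite signs on the corresponding pair of faces. We can therefore fix $w$ with
$$P_\alpha(w)=p_\alpha\quad\text{for every }\alpha.$$

**Step 6: the output law.** The clock, $s_A$, $s_B$ and the reset coin receive no input from the other neurons. Condition on their entire noise paths, and assume that these are quiet and have the properties established in Steps 2 and 4. The last reset is now deterministic. So is the start time $t_i$ of the cycle that executes step $i$ after it. The remaining Brownian motions are unaffected by the conditioning.

Define the *nominal run* by answering a toss at step $i$ with the sign of $z(t_i)$. Call it *sound* up to a given time if the noise has been quiet and all its tosses have been clean. By Step 3, the network follows the nominal run while it is sound.

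Put $t_i^-=t_i-H-3Q$. By Lemma 5(a), it is determined by time $t_i^-$ whether step $i$ is a toss and, if so, at which address $\alpha$. Suppose that it is a toss and that the run is sound at $t_i^-$. Condition on the past up to $t_i^-$, and run the reference experiment from that time with the network's own Brownian increments.

While the noise stays quiet, the address is held until the end of the load stage of this toss. At time $t_i^-+s$, each table comparator then differs from its reference version by $O(e^{-s}+e^{-g/2})$. The smooth parts of the switches are exponential filters of $Q^{O(1)}$-Lipschitz functions of these comparators. Hence $|\theta-\theta^\circ|\le e^{-Q}$ for $s\ge3Q$. Clipping does not increase this difference, because $\theta$ lies in the clipping interval.

Let $\hat\theta$ be $\theta$ truncated to within $e^{-Q}$ of $\theta^\circ$. Let $\hat z$ solve (13) with input $\hat\theta$, starting from $z(t_i-H)$. While the noise stays quiet, $\hat z=z$ through the toss, and the starting value is at most $2Q$ in size. Three estimates apply.

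- By Lemma 6(a), $\hat z$ is clean except with probability $(65+7Qb)e^{-b/32}$.
- By Girsanov's theorem, replacing $\hat\theta$ with $\theta^\circ$ changes the law at $t_i$ by at most $e^{-Q}\sqrt{bH}$ in total variation.
- By Lemma 6(b), conditionally on the table noises, then replacing the starting value with zero changes the law by at most $(2Q+e^{9b})/H$.

After these two replacements we have the reference experiment. The three errors sum to at most $\epsilon=Q^{-10q}$. Thus the conditional probability of quiet noise and an unclean toss is at most $\epsilon$. The conditional probability of quiet noise and heads is at most $p_\alpha+\epsilon\le(1+3\epsilon)p_\alpha$, and likewise for tails.

It follows that the probability of a sound run with any given sequence of outcomes is at most $(1+3\epsilon)^{Q^{6q}}=1+O(1/Q)$ times its probability in Lemma 5. The probability of quiet noise with some unclean toss is at most $Q^{6q}\epsilon$. Remove the conditioning and include the exceptional events of Steps 2 and 4. The network can then be coupled with the program so that, with probability $1-O(1/Q)$, its output registers hold $X+O(Q^{-2})$ throughout $[T_0-Q,T_0]$.

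Finally, add $m$ neurons whose inputs are the output registers divided by $\ell$, and let $x$ be twice their rates. On the event just described, $x_{T_0}=2\tanh(X/\ell)+O(1/Q)$. The complementary event contributes $O(1/Q)$ to the transport cost, because these neurons have $|v_i|\le2$ and $\mathbb E|\xi_i|\le\lambda^{10}$. The map $2\tanh$ is 2-Lipschitz and sends $\mu'$ to $\mu$. Therefore
$$\mathcal W_1(\mathrm{Law}(x_{T_0}),\mu)=O(1/\ell), \tag{14}$$
uniformly over initial states with all rates in $[-2,2]$.

In stationarity, or at any time after a start with all rates in $[-1,1]$, the state is a vector with entries in $[-1,1]$ plus a Gaussian vector with variances at most $\sigma_i^2/2$. All rates then lie in $[-2,2]$, except with probability $O(1/Q)$. Applying the Markov property at time $t-T_0$ extends (14) to all $t\ge T_0$ and to stationarity. Hence $\mathrm{err}_{T_0}=O(1/\ell)$.

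The $n_1$ row comparators have the same incoming weights and differ only in their constant inputs. There are $O(k_1)$ other neurons, so the rank is $O(k_1)$. All weights, inputs and inverse noise levels are $Q^{O(1)}$, and $T_0=Q^{O(q)}$. ∎

## Appendix D. Related works

**Neural generators.** Perekrestenko et al. [14] and Yang et al. [15] give Wasserstein approximation rates for feedforward generators. Huang et al. [16] obtain the optimal rate in running time for a fixed-width ReLU recurrence with exact arithmetic, in which one real bias stores the whole target. These networks have no internal noise, and the results do not concern stationary distributions of diffusions. Our packing of targets and our serpentine unary encoding are known devices, and versions of both appear in [16].

**Sensitivity.** For finite Markov chains, O'Cinneide [9] bounds relative sensitivity by the number of states. Owen and Horowitz [10] refine this bound and show that broken detailed balance permits sensitivity exponential in the number of binding sites. Theorem 1 is a counterpart for diffusions. It does not follow by direct discretization, since those bounds diverge as the mesh is refined. Inequality (6) localizes to level sets the Fisher-information estimate of Bogachev, Kirillov and Shaposhnikov [8]. Steps 4 and 5 of Appendix A remove the global functional-inequality constant that a direct use of that estimate would incur.

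**Computation with noise.** Analog noise is known to limit computational power [17, 18]. Hellman and Cover [11] determined how finely a finite automaton can resolve the bias of a coin. Storing information in such a bias was used by Siegelmann [13] for networks with exact arithmetic, and by Aaronson and Drucker [12] for space-bounded machines. Lemma 5 uses their idea. Those works assume ideal coins and an ideal machine, whereas here both must be built from the same noisy neurons. We also borrow counter machines [20], two-phase clocking of differential equations [21], and ramp refresh of multilevel memories [22].

Baldi and Vershynin [19] find a cubic capacity for recurrent threshold networks. Their count concerns noiseless transition maps with unrestricted weights, and does not bound the number of stationary distributions.
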